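\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tr}{^{\intercal}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\ip}{\mathcal{IP}}
\newcommand{\lp}{\mathcal{LP}}
\newcommand{\gcr}{\mathcal{G}}
\newcommand{\ifr}[1]{\mathit{IFR}(#1)}
\newcommand{\inv}[1]{\mathit{Inv}(#1)}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\val}{val}

\begin{document}

\title{Exact Inverse of Integer Programs from a Single Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}
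\maketitle

\begin{abstract}
\noindent Lyu, Nosrat, and Schaefer bound the inverse of an integer program (IP) by inverting the Gomory corner relaxation at every feasible basis. Their bound is exact if the right-hand side lies deep inside every feasible basis cone. Let $\Delta$ be the largest absolute determinant of a basis, and let $\kappa$ be the largest number of zero basic variables in a basic solution, feasible or not. We first show that the bases within $\kappa+\Delta-1$ exchanges of one basis give a bound at least as tight. We then close the remaining gap: every inverse IP under the $L_1$ or $L_\infty$ norm is solved exactly by one linear program, built at one basis, whose size is polynomial for fixed $\Delta$ and $\kappa$. In particular, for fixed $\Delta$, both the inverse IP and the forward IP are polynomially solvable whenever the right-hand side is in general position.
\end{abstract}

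\section{Introduction}\label{sec:intro}

In \emph{inverse optimization}, one is handed a feasible solution of a forward problem and must change the objective vector as little as possible so that this solution becomes optimal. The objective vectors that achieve this form the \emph{inverse-feasible region}.

Exact methods for inverse integer programs (IPs) are expensive. Schaefer \cite{Schaefer} derived a linear program (LP) from superadditive duality, whose size grows with the product of the right-hand sides. Wang \cite{Wang} and Bodur et al.\ \cite{Bodur} developed cutting plane algorithms that solve forward problems repeatedly. Bulut and Ralphs \cite{Bulut} proved that a decision version of inverse mixed integer programming is coNP-complete.

Lyu et al.\ \cite{Lyu} approached the inverse IP through the Gomory corner relaxation (GCR), which allows the variables of one basis to become negative \cite{Gomory}. Their Theorem~1 implies that the best inverse GCR over all feasible bases bounds the inverse IP at least as tightly as the inverse LP relaxation does. Their Theorem~3 shows that this bound is exact under Gomory's condition, which keeps the right-hand side far from the boundary of each feasible basis cone. Two difficulties remain. There can be exponentially many feasible bases, even when all determinants are small. Moreover, without Gomory's condition, all the GCRs together may fail to solve the inverse IP.

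We address both difficulties using the largest absolute basis determinant $\Delta$ and the degeneracy $\kappa$, defined in \S\ref{sec:define}. It is conjectured that forward IPs are polynomially solvable for fixed $\Delta$. Artmann, Weismantel, and Zenklusen \cite{AWZ} proved this for $\Delta=2$, building on Veselov and Chirkov \cite{VC}, and it remains open for $\Delta\ge3$ \cite{Fiorini26,KW}. Several positive results restrict the matrix. Artmann et al.\ \cite{Artmann} required all maximal minors to be nonzero, and Fiorini et al.\ \cite{Fiorini25} allowed two nonzero entries per row, with all minors bounded. Asymptotic results \cite{Gomory,Paat} allow any matrix but exclude right-hand sides near certain hyperplanes spanned by its columns. The case $\kappa=0$ of our results excludes only the right-hand sides \emph{on} hyperplanes spanned by columns. Kuhlmann and Weismantel \cite{KW} showed that vertices of the integer hull lie on faces of the LP relaxation of dimension at most $\Delta-1$, and we use their underlying lattice theorem. Whether the distance between LP and IP optima is bounded in terms of $\Delta$ alone is also open \cite{KX}.

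For an IP in standard form with $n$ variables, we prove the following.
\begin{itemize}
\item In \S\ref{sec:few}, we show that at most $n^{2(\kappa+\Delta-1)}$ explicit bases give a bound at least as tight as the bound of \cite{Lyu} from all feasible bases (Theorem~\ref{thm:few}).
\item In \S\ref{sec:exact}, we prove our main result (Theorem~\ref{thm:main}). The inverse-feasible region of every IP is determined by the feasible steps that change the nonbasic variables of one basis by at most $\rho(\Delta,\kappa)$ units in total. Gomory's condition is not needed.
\item In \S\ref{sec:forward}, we deduce a dimension-free proximity bound and a polynomial algorithm for the forward IP when $\Delta$ and $\kappa$ are fixed (Theorem~\ref{thm:forward}).
\item In \S\ref{sec:lp}, we give one exact LP formulation for the inverse IP, of polynomial size for fixed $\Delta$ and $\kappa$. We also show that $\rho$ must depend on both parameters.
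\end{itemize}

\section{Corner Relaxations, Degeneracy, and Circuits}

\subsection{Defining the Problems and Parameters}\label{sec:define}

Let $A\in\Z^{m\times n}$ have rank $m$ and columns $a_1,\dots,a_n$, and let $b\in\Z^m$ and $c\in\R^n$. Set $P:=\{x\in\R^n\mid Ax=b,\ x\ge\zero\}$. The problems $\lp$ and $\ip$ minimize $c\tr x$ over $P$ and $P\cap\Z^n$, respectively. Unless stated otherwise, $\ip$ is feasible. Its integer hull $P_{\Z}:=\operatorname{conv}(P\cap\Z^n)$ is a pointed polyhedron \cite{Schrijver}.

A set $X\subseteq[n]$ is \emph{independent} if the columns of $A_X$ are linearly independent. A \emph{basis} is an independent set $B$ of size $m$, and we write $N:=[n]\setminus B$. Let $\mathcal B_{\rm all}$ be the set of all bases, and let $\mathcal B$ consist of the \emph{feasible} bases, those with $A_B^{-1}b\ge\zero$. For any basis $B$, the GCR $\gcr^B$ is
\[
\min\{c\tr x\mid Ax=b,\ x_N\ge\zero,\ x\in\Z^n\}.
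\]
We follow the notation of \cite{Lyu}. If $\mathcal P$ is one of these problems, then $\mathcal P^d$ is the same problem with objective vector $d$. For $x^\circ$ feasible for $\mathcal P$, let
\[
\ifr{\mathcal P,x^\circ}:=\{d\in\R^n\mid x^\circ\text{ is optimal for }\mathcal P^d\}.
\]
The inverse problem $\inv{\mathcal P,x^\circ}$ minimizes a given norm of $d-c$ over this closed cone. We write $\val$ for optimal values.

\begin{lemma}\label{lem:lyu}{\normalfont\textbf{\cite[Theorems 1 and 3]{Lyu}}}
For every feasible solution $x^\circ$ for $\ip$,
\[
\ifr{\lp,x^\circ}\subseteq\bigcup_{B\in\mathcal B}\ifr{\gcr^B,x^\circ}\subseteq\ifr{\ip,x^\circ}.
\]
The second inclusion is an equality under \emph{Gomory's condition}: for every $B\in\mathcal B$, the Euclidean distance from $b$ to the boundary of $A_B\R^m_+$ is at least $|\det A_B|\max_{j\in N}\|a_j\|_2$.
\end{lemma}

Our two parameters are
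\[
\Delta:=\max_{B\in\mathcal B_{\rm all}}|\det A_B|,\qquad
\kappa:=\max_{B\in\mathcal B_{\rm all}}\big|\{i\mid (A_B^{-1}b)_i=0\}\big|.
\]
Thus $\kappa=0$ exactly when $b$ is in \emph{general position}, that is, not a linear combination of fewer than $m$ columns. Extending a maximal independent subset of $\supp x$ to a basis shows that
\begin{equation}\label{eq:kappa}
|\supp x|\ge\rank A_{\supp x}\ge m-\kappa\qquad\text{for every }x\in\R^n\text{ with }Ax=b.
\end{equation}
Our proofs remain valid if $\Delta$ and $\kappa$ are replaced by integer upper bounds. In algorithmic statements, these bounds are given and $c$ is rational.

General position does not make the bound of Lemma~\ref{lem:lyu} exact, even if infeasible bases are added.

\begin{example}\label{ex:cube}
Let $k>\Delta\ge3$, and consider the constraints
\[
t_j+s_j=1\quad(j\in[k]),\qquad \Delta u-\sum_{j\in[k]}t_j=\Delta,\qquad x=(t,s,u)\in\Z_+^{2k+1}.
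\]
Every basis contains $t_j$ or $s_j$ for each $j$. A basis containing $u$ has determinant $\pm\Delta$, and its basic variables are all at least $1$. Any other basis contains both $t_j$ and $s_j$ for exactly one $j$ and has determinant $\pm1$. In that case $t_j\le-\Delta$, $s_j>1$, and the remaining basic variables equal $1$. Hence $\kappa=0$.

Let $x^\circ=(\zero,\mathbf 1,1)$ and $c\tr x=-t_1+\sum_{j\ge3}t_j$. Every other feasible solution has at least three entries $t_j=1$, so $x^\circ$ is optimal and $\val\inv{\ip,x^\circ}=0$. The choices $t=(1,\Delta-1,0,\dots,0)$ and $t=(1,-1,0,\dots,0)$ extend to integer solutions of the equations with cost $-1$. The first is negative only in $s_2$, and the second only in $t_2$. Therefore $\val\inv{\gcr^B,x^\circ}>0$ for every basis $B$.
\end{example}

\subsection{Circuits and Gomory Groups}

Let $W:=\{q\in\R^n\mid Aq=\zero\}$, and for $U\subseteq[n]$ let $W(U):=\{q\in W\mid\supp q\subseteq U\}$. For an independent set $X$, define the group
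\[
\Gamma(X):=\{v+\Z^n\mid\supp v\subseteq X,\ Av\in\Z^m\}\subseteq\R^n/\Z^n.
\]
For a basis $B$, this is isomorphic to Gomory's group $\Z^m/A_B\Z^m$, which has order $|\det A_B|$. Since $\Gamma(X)\subseteq\Gamma(B)$ for $X\subseteq B$, we always have $|\Gamma(X)|\le\Delta$. If $q\in W$ is integral outside $X$, then $q+\Z^n\in\Gamma(X)$.

Let $Y$ be independent. A nonzero $q\in W$ is a \emph{$Y$-circuit} if $\supp q\setminus Y$ is inclusion-minimal among the nonzero vectors of $W$. A \emph{circuit} is a $\varnothing$-circuit, and it is \emph{primitive} if its entries are integers with greatest common divisor $1$. We say that $q$ \emph{conforms to $v$ outside $Y$} if $q_iv_i>0$ for all $i\in\supp q\setminus Y$. We omit ``outside $Y$'' when $Y=\varnothing$. The following facts are standard.

\begin{lemma}\label{lem:circuits}
Let $Y$ be independent.
\begin{enumerate}
\item[(a)] If $q$ is a $Y$-circuit, then $W(\supp q\cup Y)=\R q$. In particular, $q$ is a circuit.
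\item[(b)] Every circuit is a positive multiple of a primitive circuit $p$, and $\|p\|_\infty\le\Delta$.
\item[(c)] Every $v\in W$ is a sum of at most $\dim W(\supp v\cup Y)$ many $Y$-circuits that conform to $v$ outside $Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), $q$ has a nonzero entry $i\notin Y$ because $Y$ is independent. Given $v\in W(\supp q\cup Y)$, minimality forces $v-(v_i/q_i)q=\zero$. Part (b) is Cramer's rule. For (c), deleting the coordinates in $Y$ is injective on $W$. Apply the conformal decomposition theorem \cite{Rockafellar} and Carath\'eodory's theorem to the image.
\end{proof}

\begin{lemma}\label{lem:kw}{\normalfont\textbf{\cite{KW}}}
If $\dim W(U)\ge\Delta$, then $W(U)$ contains a nonzero vector in $\{0,\pm1\}^n$.
\end{lemma}

Kuhlmann and Weismantel \cite[Theorem 1]{KW} prove that such a vector exists in any lattice of rank at least $\Delta$ with an integer basis matrix whose maximal minors are at most $\Delta$ in absolute value. The lattice $W(U)\cap\Z^n$ qualifies. Indeed, if the minor on the rows $J$ is nonzero, then $U\setminus J$ is independent. The absolute value of this minor is the index of the lattice in $\{q\in W(U)\mid q_J\text{ is integral}\}$, which is at most $|\Gamma(U\setminus J)|\le\Delta$.

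\section{Inverse Gomory Corner Relaxation Bounds from Few Bases}\label{sec:few}

Call a basis \emph{adapted} to $x$ if it contains a maximal independent subset of $\supp x$. Given a feasible solution $x^\circ$ for $\ip$, fix a basis $B^\circ$ adapted to $x^\circ$, and set
\[
\kappa^\circ:=m-\rank A_{\supp x^\circ},\qquad
\mathcal B^\circ:=\{B\in\mathcal B_{\rm all}\mid |B\setminus B^\circ|\le\kappa^\circ+\Delta-1\}.
\]
Then $|\mathcal B^\circ|\le n^{2(\kappa^\circ+\Delta-1)}$, and $\kappa^\circ\le\kappa$ by \eqref{eq:kappa}. If no \emph{feasible} basis is degenerate, then $\kappa^\circ=0$, because $\supp x^\circ$ contains the support of a vertex of $P$. The proof below uses Gomory's zero-sum argument \cite{Gomory}.

\begin{theorem}\label{thm:few}
For every feasible solution $x^\circ$ for $\ip$,
\[
\bigcup_{B\in\mathcal B^\circ}\ifr{\gcr^B,x^\circ}=\bigcup_{B\in\mathcal B_{\rm all}}\ifr{\gcr^B,x^\circ}.
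\]
\end{theorem}
\begin{proof}
Let $d\in\ifr{\gcr^B,x^\circ}$ for some basis $B$, and let $\delta:=|\det A_B|$. For $j\in N$, let $r^j\in W(B\cup\{j\})$ have $j$th entry $1$. Put $\bar d_j:=d\tr r^j$ and $\bar d_B:=\zero$. On the solutions of $Ax=b$, the functions $d\tr x$ and $\bar d\tr x$ differ by a constant. Since $x^\circ+\delta r^j$ is feasible for $\gcr^B$, we have $\bar d\ge\zero$.

Let $Z:=\{j\mid\bar d_j=0\}\supseteq B$ and $J:=\supp x^\circ\setminus Z$. Any $\delta$ elements of the group $\Gamma(B)$ have a nonempty subfamily with sum zero. So if $|J|\ge\delta$, then $\sum_{j\in J'}r^j$ is integral for some nonempty $J'\subseteq J$. Subtracting this vector from $x^\circ$ gives a cheaper feasible solution for $\gcr^B$, a contradiction. Thus $|J|\le\Delta-1$. The independent set $(B^\circ\cap\supp x^\circ)\setminus J$ lies in $Z$ and has at least $m-\kappa^\circ-\Delta+1$ elements. Extend it to a basis $B'\subseteq Z$. Then $B'\in\mathcal B^\circ$.

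Let $x$ be feasible for $\gcr^{B'}$, so that $x$ is nonnegative outside $Z$. Adding a large integer multiple of $\delta\sum_{j\in Z\setminus B}r^j$ makes $x$ feasible for $\gcr^B$ without changing its cost. Hence $d\tr x\ge d\tr x^\circ$, and $d\in\ifr{\gcr^{B'},x^\circ}$.
\end{proof}

\begin{corollary}\label{cor:few}
For every feasible solution $x^\circ$ for $\ip$,
\[
\val\inv{\lp,x^\circ}\ge\min_{B\in\mathcal B}\val\inv{\gcr^B,x^\circ}\ge\min_{B\in\mathcal B^\circ}\val\inv{\gcr^B,x^\circ}\ge\val\inv{\ip,x^\circ}.
\]
Under Gomory's condition, the last two inequalities are equalities.
\end{corollary}

\noindent\textbf{Example~\ref{ex:cube} Revisited.} The term $\Delta-1$ in the definition of $\mathcal B^\circ$ cannot be lowered. Here $\kappa^\circ=0$ and $B^\circ=\{s_1,\dots,s_k,u\}$. Let
\[
d\tr x=-\sum_{j<\Delta}t_j+\Delta\sum_{j\ge\Delta}t_j,\qquad B^*=\{t_1,\dots,t_{\Delta-1},s_\Delta,\dots,s_k,u\}.
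\]
In $\gcr^{B^*}$ we have $\sum_{j<\Delta}t_j\le\Delta-1$, $\sum_{j\ge\Delta}t_j\ge0$, and $\sum_jt_j\equiv0\pmod\Delta$. These imply $d\tr x\ge0$, so $x^\circ$ is optimal. Any other basis contains some $s_j$ with $j<\Delta$ or some $t_j$ with $j\ge\Delta$. Its GCR then has a solution of negative cost, in which the only nonzero entry of $t$ is $t_j=\Delta$ or $t_j=-\Delta$, respectively. So $B^*$ is needed, and $|B^*\setminus B^\circ|=\Delta-1$.

\section{Solving the Inverse IP Using a Single Basis}\label{sec:exact}

We will show that a nonoptimal solution can be improved by a short step. There are two cases. Either we can assemble such a step from pieces of many improving circuits (\S\ref{sec:dichotomy}), or a few constraints obstruct all improving directions. In the second case, the optimal solutions of the LP relaxation have almost the same support as the given solution (\S\ref{sec:nearby}).

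\subsection{Reduced Solutions}

A feasible solution $z$ for $\ip$ is \emph{reduced} if $\dim W(\supp z)\le\Delta-1$. The first statement below is due to Kuhlmann and Weismantel \cite{KW}.

\begin{lemma}\label{lem:reduce}
Every vertex of $P_\Z$ is reduced. For every feasible solution $x^\circ$ for $\ip$, there is a reduced solution $z$, computable in polynomial time for fixed $\Delta$, such that
\[
\ifr{\ip,x^\circ}=\{d\in\ifr{\ip,z}\mid d\tr x^\circ=d\tr z\}.
\]
\end{lemma}
\begin{proof}
Suppose $x$ is feasible but not reduced. Lemma~\ref{lem:kw} gives a nonzero $g\in W(\supp x)\cap\{0,\pm1\}^n$. Both $x+g$ and $x-g$ are feasible, so $x$ is not a vertex of $P_\Z$, and $d\tr g=0$ for all $d\in\ifr{\ip,x}$. We may assume that $g$ has a negative entry. For $\lambda:=\min\{x_i\mid g_i=-1\}$, the feasible solution $x+\lambda g$ has smaller support and is optimal whenever $x$ is. Starting at $x^\circ$, at most $n$ such moves produce $z$, and the identity follows. To find $g$, choose $U\subseteq\supp x$ with $\dim W(U)=\Delta$, and try all $3^\Delta$ assignments to $\Delta$ coordinates that parametrize $W(U)$.
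\end{proof}

Until the end of \S\ref{sec:nearby}, fix a reduced solution $z$ and a vector $d\in\R^n$. Write
\[
S:=\supp z,\qquad I:=[n]\setminus S,\qquad \nu:=\kappa+\Delta-1.
\]
Note that $|S|\le m+\Delta-1$. The \emph{width} of $q\in W$ is $\omega(q):=|\supp q\cap I|$. An \emph{improving step} is a vector $g\in W\cap\Z^n$ with $z+g\ge\zero$ and $d\tr g<0$. A set $X\subseteq[n]$ is \emph{$\sigma$-thin} if
\[
|\{i\in X\mid z_i\le M\}|\le\sigma M\qquad\text{for every integer }M\ge1.
\]
Bounded degeneracy forces a circuit of small width to meet few small coordinates of $z$.

\begin{lemma}\label{lem:thin}
The support of a circuit $p$ is $3\Delta(\omega(p)+\nu)$-thin.
\end{lemma}
\begin{proof}
Assume that $p$ is primitive. For $\lambda\in\R$, let $E_\lambda:=\{i\in S\mid z_i+\lambda p_i=0\}$. By \eqref{eq:kappa},
\[
m-\kappa\le|\supp(z+\lambda p)|\le m+\Delta-1+\omega(p)-|E_\lambda|,
\]
so $|E_\lambda|\le\omega(p)+\nu$. For $i\in\supp p$ with $1\le z_i\le M$, the ratio $-z_i/p_i$ takes at most $2\Delta M$ values. There are thus at most $2\Delta M(\omega(p)+\nu)$ such indices, and $\omega(p)$ further indices of $\supp p$ have $z_i=0$.
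\end{proof}

\subsection{Improving Steps and Blocking Sets}\label{sec:dichotomy}

A set $\Phi\subseteq S$ \emph{blocks} $d$ if $d\tr q\ge0$ for every $q\in W$ that is nonnegative on $I\cup\Phi$. Its \emph{weight} is $z(\Phi):=\sum_{i\in\Phi}z_i$, which is at least $|\Phi|$.

\begin{lemma}\label{lem:direction}
Suppose $\Phi\subseteq S$ does not block $d$, and let $Y$ be independent. Then there is a primitive $Y$-circuit $p$ that is nonnegative on $(I\cup\Phi)\setminus Y$ and satisfies $d\tr p<0$ and $\omega(p)\le|\Phi|+\kappa+1$.
\end{lemma}
\begin{proof}
Take $v\in W$ that is nonnegative on $I\cup\Phi$ and has $d\tr v<0$. By \eqref{eq:kappa}, the vectors $(a_i,d_i)$ with $i\in S\setminus\Phi$ span a subspace of $\R^{m+1}$ of codimension at most $|\Phi|+\kappa+1$. Apply Carath\'eodory's theorem to $\sum_{i\in I}v_i(a_i,d_i)$ modulo this subspace. It lets us replace $v_I$ by a nonnegative vector with at most $|\Phi|+\kappa+1$ nonzero entries and adjust $v_{S\setminus\Phi}$ so that $Av$ and $d\tr v$ are unchanged. Decompose the new $v$ by Lemma~\ref{lem:circuits}(c), and rescale a summand of negative cost.
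\end{proof}

A primitive circuit may have entries as low as $-\Delta$, so it need not be a feasible step. The next lemma cuts many circuits into pieces whose entries are $0$ or $\pm1$ outside an exceptional set $X$, and then combines pieces from different circuits. If the cutting fails, the group $\Gamma(X)$ can be enlarged. Sorting pieces into finitely many types is an idea familiar from Graver bases of block-structured matrices \cite{SS}.

For an integer $\sigma\ge0$, define
\begin{gather*}
R:=\Delta(1+\sigma\Delta),\qquad \tau:=\Delta(2\Delta+1)^{\sigma R\Delta},\qquad T:=R(\tau+1)^R,\\
\psi:=(1+3\Delta R)^T(\sigma\Delta+\kappa+\nu+1),\qquad h(\sigma):=4R\psi.
\end{gather*}

\begin{lemma}\label{lem:key}
Let $X$ be independent and $\sigma$-thin. Then at least one of the following holds:
\begin{enumerate}
\item[(i)] some set of weight at most $h(\sigma)$ blocks $d$;
\item[(ii)] there is an improving step of width at most $h(\sigma)$;
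\item[(iii)] there is an independent, $h(\sigma)$-thin set $X'$ with $|\Gamma(X')|\ge2|\Gamma(X)|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume that (i) and (iii) fail. Let $X_0:=\{i\in X\mid z_i<\Delta\}$ and $Y:=X\setminus X_0$, so that $|X_0|\le\sigma\Delta$.

\medskip\noindent\emph{Step 1: Choosing circuits.} Set $\Phi_1:=X_0\cap S$. For $t=1,\dots,T$, let $p^t$ be the primitive $Y$-circuit that Lemma~\ref{lem:direction} gives for $\Phi_t$, and set
\[
\Phi_{t+1}:=\Phi_t\cup\{i\in S\setminus X\mid z_i\le R,\ p^t_i<0\}.
\]
To see that this is well defined, let $\psi_t:=|\Phi_t|+\kappa+\nu+1$. Once $p^t$ is chosen, we have $\omega(p^t)+\nu\le\psi_t$, so Lemma~\ref{lem:thin} gives $\psi_{t+1}\le(1+3\Delta R)\psi_t$. Hence $\psi_t\le\psi$ throughout. Every $i\in\Phi_t$ has $z_i\le R$, so $z(\Phi_t)\le R\psi\le h(\sigma)$. Since (i) fails, $\Phi_t$ does not block $d$, and Lemma~\ref{lem:direction} applies. The set $Y$ is disjoint from $I\cup\Phi_t$, so the construction ensures:
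\begin{enumerate}
\item[(A)] every $p^t$ is nonnegative on $I\cup X_0$;
\item[(B)] if $i\notin X$ and $z_i\le R$, then $p^t_i<0$ for at most one $t$.
\end{enumerate}

\noindent\emph{Step 2: Cutting the circuits into pieces.} Let $V_t:=W(\supp p^t\cup X)$. By Lemma~\ref{lem:circuits}(a), $W(\supp p^t\cup Y)$ is a line, so $\dim V_t\le1+|X_0|\le1+\sigma\Delta$.

Let $q\in V_t$ be an $X$-circuit, scaled so that $\max_{i\notin X}|q_i|=1$. We claim that its entries outside $X$ lie in $\{0,\pm1\}$. Otherwise, $F:=\{i\notin X\mid0<|q_i|<1\}$ is a nonempty proper subset of $\supp q\setminus X$. The minimality of $\supp q\setminus X$ implies that $X':=X\cup F$ is independent. The vector $q$ is integral outside $X'$ but not outside $X$, so $q+\Z^n\in\Gamma(X')\setminus\Gamma(X)$. Thus $\Gamma(X)$ is a proper subgroup of $\Gamma(X')$. Also, $X'\subseteq X\cup\supp p^t$ is $(\sigma+3\Delta\psi)$-thin by Lemma~\ref{lem:thin}, and $\sigma+3\Delta\psi\le h(\sigma)$. This gives (iii), a contradiction. We call these scaled $X$-circuits \emph{pieces}. Each piece is a circuit with an entry $\pm1$, so all its entries lie in $[-\Delta,\Delta]$ by Lemma~\ref{lem:circuits}(b).

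Start with $v:=p^t$. While $v\ne\zero$, use Lemma~\ref{lem:circuits}(c) to choose a piece $q$ that conforms to $v$ outside $X$, and replace $v$ by $v-\lambda q$, where $\lambda:=\min\{|v_i|\mid i\in\supp q\setminus X\}$. Outside $X$, the entries of $v$ stay integral and move toward zero without changing sign, so $\lambda\in\{1,\dots,\Delta\}$. Each iteration shrinks the subspace $W(\supp v\cup X)$, because it no longer contains $q$. There are therefore at most $1+\sigma\Delta$ iterations. Listing each piece with its multiplicity gives
\begin{equation}\label{eq:pieces}
p^t=q^{t,1}+\dots+q^{t,r_t},\qquad1\le r_t\le R,
\end{equation}
where every $q^{t,l}$ conforms to $p^t$ outside $X$.

\medskip\noindent\emph{Step 3: Recombining the pieces.} Let $X_1:=\{i\in X\mid z_i\le R\Delta\}\supseteq X_0$. The \emph{type} of a piece $q$ is the pair $(q+\Z^n,\,q_{X_1})$. The first component lies in $\Gamma(X)$. Once it is fixed, each coordinate of $q$ has at most $2\Delta+1$ possible values. As $|X_1|\le\sigma R\Delta$, there are at most $\tau$ types, and at most $(\tau+1)^R$ sequences of types occur in \eqref{eq:pieces}. By the choice of $T$, some sequence occurs for $R$ indices $t$. Let $r\le R$ be its length, and relabel $r$ of these indices as $1,\dots,r$. With second superscripts read modulo $r$, define
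\[
g^l:=\sum_{t=1}^r q^{t,\,t+l},\qquad l=1,\dots,r.
\]
Since $\sum_lg^l=\sum_{t=1}^rp^t$ has negative cost, some $g:=g^l$ has $d\tr g<0$.

The vector $g$ uses one piece from each of $p^1,\dots,p^r$, and these pieces have the same multiset of types as the pieces of $p^1$. Hence $g+\Z^n=p^1+\Z^n$ and $g_{X_1}=p^1_{X_1}$. In particular, $g$ is integral. We verify that $z_i+g_i\ge0$ for every $i$:
\begin{itemize}
\item If $i\in X_0$, then $g_i=p^1_i\ge0$ by (A).
\item If $i\in X_1\setminus X_0$, then $g_i=p^1_i\ge-\Delta\ge-z_i$.
\item If $i\in X\setminus X_1$, then $g_i\ge-r\Delta>-z_i$.
\item If $i\notin X$ and $z_i=0$, then $g_i\ge0$ by (A) and conformity.
\item If $i\notin X$ and $1\le z_i\le R$, then at most one piece of $g$ is negative at $i$, by (B) and conformity. So $g_i\ge-1\ge-z_i$.
\item If $i\notin X$ and $z_i>R$, then $g_i\ge-r>-z_i$.
\end{itemize}
Finally, $\omega(g)\le|X\cap I|+\sum_{t=1}^r\omega(p^t)\le\sigma+R\psi\le h(\sigma)$. This proves (ii).
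\end{proof}

Let $\sigma_0:=0$, $\sigma_{l+1}:=h(\sigma_l)$, and $H:=\sigma_{\lfloor\log_2\Delta\rfloor+1}$. This sequence is increasing and depends only on $\Delta$ and $\kappa$.

\begin{proposition}\label{prop:dichotomy}
Either some set of weight at most $H$ blocks $d$, or there is an improving step of width at most $H$.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:key} with $X=\varnothing$ and $\sigma=0$. Whenever (iii) holds, apply it again with $X'$ and $h(\sigma)$. Since $|\Gamma(X)|\le\Delta$ for every independent $X$, this happens at most $\lfloor\log_2\Delta\rfloor$ times.
\end{proof}

\subsection{Blocking Sets Keep the LP Optimum Nearby}\label{sec:nearby}

We first record an estimate. Let $x\in P$, and write $x-z=\sum_lq^l$ as a sum of circuits that conform to $x-z$. Each $q^l$ is nonnegative on $I$, and $x-q^l\in P$ because this point lies componentwise between $z$ and $x$. If $q^l_i<0$, then $\|q^l\|_\infty\le\Delta|q^l_i|$ by Lemma~\ref{lem:circuits}(b). Hence, for every $\Phi\subseteq S$,
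\begin{equation}\label{eq:charge}
\sum_{l:\ q^l_\Phi\not\ge\zero}\|q^l\|_\infty\le\Delta\sum_{i\in\Phi}\max\{z_i-x_i,0\}\le\Delta z(\Phi).
\end{equation}

The next proof follows a parametric objective, as in Gass and Saaty \cite{GS}. It bounds the number of breakpoints by counting coordinate values, in the spirit of Kleinschmidt and Onn \cite{KO}. Let
\[
Q:=\Delta\big(\Delta(\Delta+1)H+1\big)^H,\qquad K:=Q(H+\nu).
\]

\begin{proposition}\label{prop:nearby}
Suppose a set $\Phi$ of weight at most $H$ blocks $d$.
\begin{enumerate}
\item[(a)] There are vectors $d'$ arbitrarily close to $d$ such that $\lp^{d'}$ has an optimal solution, and every optimal solution $x$ satisfies $|\supp x\setminus S|\le K$.
\item[(b)] $\lp^d$ has an optimal vertex $x$ with $|S\setminus\supp x|\le K+\nu$.
\end{enumerate}
\end{proposition}
\begin{proof}
By Farkas' lemma, $d=A\tr y+w$ for some $y\in\R^m$ and some $w\ge\zero$ supported in $I\cup\Phi$. In particular, $\lp^d$ is bounded. Choose $w'\ge\zero$ close to $w$, with support exactly $I\cup\Phi$, so that the entries of $w'_I$ are linearly independent over $\mathbb Q$. Set $d':=A\tr y+w'$. For $\theta\in[0,1]$, let $F_\theta$ be the face of $P$ that minimizes the nonnegative function
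\[
f_\theta(x):=\sum_{i\in I}w'_ix_i+\theta\sum_{i\in\Phi}w'_ix_i,
\]
and let $U_\theta:=\bigcup_{x\in F_\theta}\supp x$. Then $F_1$ is the optimal face of $\lp^{d'}$. Also $U_0\subseteq S$, because $f_0(z)=0$.

First, we bound $|U_\theta|$. Some point of $F_\theta$ has support $U_\theta$, so $f_\theta$ vanishes on $W(U_\theta)$. A rational $q\in W(U_\theta)$ with $q_\Phi=\zero$ therefore has $q_I=\zero$, by the choice of $w'_I$. Thus the rational subspace $\{q\in W(U_\theta)\mid q_\Phi=\zero\}$ lies in $W(S)$, and
\[
|U_\theta|-m\le\dim W(U_\theta)\le|\Phi|+\Delta-1.
\]
Together with \eqref{eq:kappa}, this yields
\begin{equation}\label{eq:face}
|U_\theta\setminus\supp x|\le H+\nu\qquad\text{for all }x\in F_\theta.
\end{equation}

Next, let $\theta>0$ and $x\in F_\theta$, and decompose $x-z=\sum_lq^l$ as above. Since $x-q^l\in P$, we have $f_\theta(q^l)\le0$. So each $q^l$ either vanishes on $\Phi$ or has a negative entry there. By \eqref{eq:charge}, $x_i\le(\Delta+1)H$ for all $i\in\Phi$. The entries of a vertex of $P$ have a common denominator at most $\Delta$. Hence the vertices in $\bigcup_{\theta>0}F_\theta$ have at most $Q$ distinct restrictions to $\Phi$.

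The function $\theta\mapsto\min_{x\in P}f_\theta(x)$ is concave and piecewise linear on $[0,1]$. Let $0=\theta_0<\dots<\theta_L=1$ delimit its maximal linear pieces. For each $l\in[L]$, some vertex $x^l$ is optimal throughout $[\theta_{l-1},\theta_l]$. The slopes $\sum_{i\in\Phi}w'_ix^l_i$ are distinct, so $L\le Q$. Since $\supp x^l\subseteq U_{\theta_{l-1}}$ and $x^l\in F_{\theta_l}$, inequality \eqref{eq:face} gives $|U_{\theta_l}\setminus U_{\theta_{l-1}}|\le H+\nu$. Summing gives $|U_1\setminus S|\le K$, which proves (a).

For (b), $P$ has finitely many vertices and $\lp^d$ is bounded. So if $d'$ is close enough to $d$, an optimal vertex $x$ of $\lp^{d'}$ is also optimal for $\lp^d$. By (a) and \eqref{eq:kappa},
\[
|S\setminus\supp x|=|S|-|\supp x|+|\supp x\setminus S|\le\nu+K.\qedhere
\]
\end{proof}

\subsection{An Exact Description of the Inverse-Feasible Region}\label{sec:main}

Let $D:=2K+\nu+\Delta-1$ and $\rho=\rho(\Delta,\kappa):=\Delta D^2$. These numbers do not depend on $m$, $n$, or the magnitude of $b$.

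\begin{theorem}\label{thm:main}
Let $x^\circ$ be any feasible solution for $\ip$. Let $z$ be a reduced solution given by Lemma~\ref{lem:reduce}, let $B$ be any basis adapted to $z$, and let
\[
\mathcal T:=\{g\in\Z^n\mid Ag=\zero,\ z+g\ge\zero,\ \|g_N\|_1\le\rho(\Delta,\kappa)\}.
\]
Then $|\mathcal T|\le(2(n-m)+1)^{\rho(\Delta,\kappa)}$, and
\[
\ifr{\ip,x^\circ}=\{d\in\R^n\mid d\tr x^\circ=d\tr z,\ \ d\tr g\ge0\text{ for all }g\in\mathcal T\}.
\]
\end{theorem}
\begin{proof}
A vector $g\in\mathcal T$ is determined by $g_N$, which is a sum of at most $\rho$ signed unit vectors. This bounds $|\mathcal T|$. Every $d\in\ifr{\ip,z}$ satisfies $d\tr g\ge0$ on $\mathcal T$. By Lemma~\ref{lem:reduce}, it remains to show that $\mathcal T$ contains an improving step whenever $z$ is not optimal for $\ip^d$. We first find an improving step of width at most $2K+\nu$.

\medskip\noindent\emph{Case 1.} Suppose no set of weight at most $H$ blocks $d$. Then Proposition~\ref{prop:dichotomy} gives an improving step of width at most $H\le K$.

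\medskip\noindent\emph{Case 2.} Suppose such a blocking set exists. Then $\lp^d$ is bounded, so $\ip^d$ attains its optimum at a vertex of $P_\Z$. Take $d'$ from Proposition~\ref{prop:nearby}(a), so close to $d$ that every vertex of $P_\Z$ that is optimal for $\ip^{d'}$ is also optimal for $\ip^d$. Let $z'$ be such a vertex, and let $S':=\supp z'$.

By Lemma~\ref{lem:reduce}, $z'$ is reduced, and it has no improving step for $d'$. Apply Propositions~\ref{prop:dichotomy} and~\ref{prop:nearby}(b) to the pair $(z',d')$. They give an optimal solution $x$ of $\lp^{d'}$ with $|S'\setminus\supp x|\le K+\nu$. By the choice of $d'$, we also have $|\supp x\setminus S|\le K$. Thus $|S'\setminus S|\le2K+\nu$. Since $z'$ is optimal for $\ip^d$ and $z$ is not, $z'-z$ is the required step.

\medskip
Let $g$ be the step obtained in either case. We shorten it by the decomposition argument of Cook et al.\ \cite{Cook}. Since $B$ is adapted to $z$, we have $|N\cap S|=\dim W(S)\le\Delta-1$. Therefore $\dim W(\supp g)\le|N\cap\supp g|\le D$. By Lemma~\ref{lem:circuits}, $g=\sum_l\lambda_lp^l$ with at most $D$ terms, where $\lambda_l>0$ and the $p^l$ are primitive circuits that conform to $g$. Write
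\[
g=g^0+\sum_l\lfloor\lambda_l\rfloor p^l,\qquad g^0:=\sum_l(\lambda_l-\lfloor\lambda_l\rfloor)p^l.
\]
Either $g^0$ or some $p^l$ with $\lambda_l\ge1$ has negative cost. Call this vector $g'$. It is integral and lies componentwise between $\zero$ and $g$, so $z+g'\ge\zero$. It has at most $D$ nonzero entries in $N$, each of absolute value at most $\Delta D$. Hence $g'\in\mathcal T$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} can be read as a correction to one inverse GCR. The integer vectors $g\in W$ correspond to the vectors $g_N\in\Z^N$ for which $A_Ng_N$ is zero in Gomory's group $\Z^m/A_B\Z^m$. The region $\ifr{\gcr^B,z}$ imposes $d\tr g\ge0$ for all such vectors with $z_N+g_N\ge\zero$. To obtain $\ifr{\ip,z}$, we discard those that make a basic variable negative. Among the rest, those with $\|g_N\|_1\le\rho$ imply all the others.
\end{remark}

\subsection{Consequences for the Forward IP}\label{sec:forward}

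\begin{theorem}\label{thm:forward}
If $x^*$ is an optimal vertex of $\lp$ and $\ip$ is feasible, then $\ip$ has an optimal solution $z$ with
\[
\|z-x^*\|_\infty\le\Delta H\qquad\text{and}\qquad|\supp z\setminus\supp x^*|\le K+\nu.
\]
For fixed $\Delta$ and $\kappa$, one can solve $\ip$, or determine that it is infeasible or unbounded, in polynomial time.
\end{theorem}
\begin{proof}
Obtain $d$ from $c$ by adding $\varepsilon>0$ to each entry outside $\supp x^*$. Then $x^*$ is the unique optimal solution of $\lp^d$. Let $z$ be a vertex of $P_\Z$ that is optimal for $\ip^d$. For small enough $\varepsilon$, it is also optimal for $\ip$. By Proposition~\ref{prop:dichotomy}, some $\Phi$ with $z(\Phi)\le H$ blocks $d$, and Proposition~\ref{prop:nearby}(b) gives the support bound. Decompose $x^*-z=\sum_lq^l$ into conforming circuits. Since $x^*-q^l\in P$, uniqueness gives $d\tr q^l<0$. As $\Phi$ blocks $d$, every $q^l$ has a negative entry in $\Phi$. Now \eqref{eq:charge} gives the distance bound.

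For the algorithm, solve $\lp$, and stop if it is infeasible. If it has an optimal basis $B$, enumerate all $x_N\in\Z^N_+$ with $\|x_N\|_1\le(K+\nu)\Delta H$. Return the cheapest solution for which $x_B=A_B^{-1}(b-A_Nx_N)$ is nonnegative and integral. If there is none, then $\ip$ is infeasible. If $\lp$ is unbounded, run this procedure with $c=\zero$; in that case $\ip$ is unbounded if and only if it is feasible \cite{Schrijver}.
\end{proof}

\section{LP Formulation for the Inverse IP}\label{sec:lp}

\subsection{The Formulation}

Polynomial solvability of the inverse IP already follows from Theorem~\ref{thm:forward} and the ellipsoid argument of Ahuja and Orlin \cite{AO}. Theorem~\ref{thm:main} gives an explicit LP instead.

\begin{proposition}\label{prop:lp}
Let $x^\circ$, $z$, and $\mathcal T$ be as in Theorem~\ref{thm:main}. If $(e,f)$ is optimal for
\begin{equation}\label{eq:lp}
\begin{aligned}
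\min\quad&\mathbf 1\tr(e+f)\\
\text{\normalfont s.t.}\quad&(c-e+f)\tr(x^\circ-z)=0,\\
&(c-e+f)\tr g\ge0,\qquad\forall g\in\mathcal T,\\
&e,f\in\R^n_+,
\end{aligned}
\end{equation}
then $c-e+f$ is optimal for $\inv{\ip,x^\circ}$ under the $L_1$ norm. For fixed $\Delta$ and $\kappa$, this LP can be constructed and solved in polynomial time.
\end{proposition}
\begin{proof}
By Theorem~\ref{thm:main}, the constraints state that $d:=c-e+f$ is inverse-feasible. For a given $d$, the least value of $\mathbf 1\tr(e+f)$ is $\|d-c\|_1$. We compute $z$ by Lemma~\ref{lem:reduce} and $B$ by Gaussian elimination. We list $\mathcal T$ by enumerating $g_N$ and setting $g_B=-A_B^{-1}A_Ng_N$.
\end{proof}

For the $L_\infty$ norm, minimize a new variable $\eta$ subject to the same constraints and $e+f\le\eta\mathbf 1$.

\subsection{Formulation Size}

Table~\ref{tbl:size} compares the approaches. Its first two rows use the shortest path LP of \cite{Lyu} for each inverse GCR. The derivation of that LP does not use the feasibility of the basis.

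\begin{table}[H]
\caption{Upper bounds on the sizes of formulations for bounding or solving the inverse IP.}\label{tbl:size}
\medskip\centering
\begin{tabular}{|l|c|c|l|}
\hline
Approach & Number of LPs & Constraints per LP & Guaranteed exact\\
\hline
All feasible bases \cite{Lyu} & $\binom nm$ & $O(n\Delta)$ & under Gomory's condition\\
Theorem~\ref{thm:few} & $n^{2(\kappa^\circ+\Delta-1)}$ & $O(n\Delta)$ & under Gomory's condition\\
LP \eqref{eq:lp} & $1$ & $n^{O(\rho(\Delta,\kappa))}$ & always\\
\hline
\end{tabular}
\end{table}

The radius $\rho$ must grow with each of its two arguments.

\medskip\noindent\textbf{Example~\ref{ex:cube} Revisited.} Here $\kappa=0$, $z=x^\circ$, and $N=\{t_1,\dots,t_k\}$. Every nonzero feasible step has $\|g_N\|_1\ge\Delta$, so no radius below $\Delta$ is valid. A vector $d$ is inverse-feasible exactly when every $\Delta$ of its $k$ reduced costs have a nonnegative sum. None of these inequalities is redundant, since reduced costs of $-1$ on one $\Delta$-subset and $\Delta$ elsewhere violate only one of them. Thus any description of this region in the variables $d$ needs $\binom k\Delta$ inequalities.

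\begin{example}
Let $Ax=\zero$ be the flow conservation equations of the complete directed graph on $m+1$ nodes, with one redundant equation removed. Then $\Delta=1$, $\kappa=m$, and every basis is adapted to $x^\circ=\zero$. A basis is a spanning tree, so we can number the nodes $0,\dots,m$ with every basic arc pointing to a higher number. The cycle $m\to m-1\to\dots\to0\to m$ has at least $m$ nonbasic arcs. Give its arcs cost $-1$ and all other arcs cost $m+1$. It is then the only negative cycle, so every improving step uses all its arcs. Hence no radius below $\kappa$ is valid.
\end{example}

\section{Conclusion}

The inverse GCR bound of Lyu et al.\ \cite{Lyu} can be matched or improved using only the bases near one adapted basis. The gap between that bound and the inverse IP can be closed using the short feasible steps at a single basis. For fixed $\Delta$ and $\kappa$, this gives an exact LP of polynomial size for the inverse IP and a polynomial algorithm for the forward IP, with no restriction on the number of variables or constraints.

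Two limitations remain. First, our value of $\rho$ is bounded only by a tower of exponentials of height $O(1+\log\Delta)$, while our lower bounds are linear. The result is therefore structural, and \eqref{eq:lp} is not practical with this radius. Second, $\kappa$ counts degeneracy at infeasible bases, because Lemma~\ref{lem:thin} uses points outside $P$. Theorem~\ref{thm:few} depends only on degeneracy within $P$, and we do not know whether the same can be achieved in Theorems~\ref{thm:main} and~\ref{thm:forward}.

\end{document}
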